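# Distribution-Free Calibration of Reference Bands and Screening Rules from Multivariate Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reference band fitted to longitudinal data is often applied to people who are seen far more often than anyone in the study. This paper determines how far its false alarm probability can be extrapolated. There are $n$ subjects with $J$ visits each. The visits (times and responses) are assumed independent and identically distributed given the subject, and are otherwise unrestricted.

The answer depends on an explicit degree $K$, with $K^2\asymp J\min(J,\log n)$. Consider any continuous function of a subject's probabilities of falling in a fixed number of categories. Up to terms polynomially small in $n$, the minimax error for its population mean lies between the errors of best polynomial approximation of degrees $(1\pm\delta)K$. For a band used at $N\to\infty$ visits, this gives the exact limit of the minimax error, which is zero if and only if $N=o(K^2)$. For rules based on counts in $r+1$ categories, the worst-case horizon is of order $J+K^2/r$. The CUSUM chart allows at most a constant-factor extrapolation when $\log J/(\log\log n)^2\to\infty$: its minimax error tends to the trivial value $1/2$ already at $N=200J$.

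**Keywords:** Dynamic Screening, Longitudinal Data, Minimax Risk, Polynomial Approximation, Reference Band.

## 1 Introduction

One reason to estimate the mean and covariance of longitudinal outcomes is to describe healthy people, so that an unusual person can be recognized. Xiang, Qiu and Pu (2013) developed a nonparametric smoother for multivariate longitudinal data. They used it to draw pointwise bands for four stroke risk factors, from 1028 subjects with 7 visits each, and compared individual trajectories with the bands. Qiu and Xiang (2014, 2015) turned such estimates into screening systems that follow a new person visit by visit.

The user of such a system needs the probability that a healthy person is flagged at least once in $N$ visits. The mean and covariance do not determine it. When $N>J$, it concerns more visits than any study subject has had. This paper asks for which $N$ it can be learned without a model for the errors.

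In the literature, minimax theory for the mean function is well developed (Cai and Yuan, 2011; Kassi and Patilea, 2025). Distribution-free prediction sets are available for a measurement on a new subject (Dunn, Wasserman and Ramdas, 2023; Lee, Barber and Willett, 2023), and for a new curve when whole curves are observed (Diquigiovanni, Fontana and Vantini, 2022). A union bound over blocks of $J$ visits covers longer follow-up, but it can overstate a small false alarm probability by a factor of about $N/J$.

The closest mathematical results come from other areas. Newman and Rivlin (1976) and Linial and Nisan (1990) found the square-root degree phenomenon that governs the case $n=\infty$. In the unseen species problem, Orlitsky, Suresh and Wu (2016) showed that one can extrapolate by a logarithmic factor, and Polyanskiy and Wu (2019) found the minimax rate up to logarithms. For estimating a binomial mixing distribution in Wasserstein distance, Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtained the orders $1/J$ and $(J\log n)^{-1/2}$, the latter for $J\le n^{2/9-\epsilon}$. The order of magnitude of our $K$ thus appears in their work. The pairing of polynomial estimators with moment-matching priors goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

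We identify the degree $K$ with its sharp constant, for every $J$, every continuous functional and any fixed number of categories. This yields the exact limiting risk for reference bands and a finite-sample calibration procedure. It also yields the optimal order of excess width for bands that cover entire noiseless Hölder trajectories. We then show how the horizon shrinks for more complex rules, including the CUSUM chart. The lower bounds use populations with identical means and covariances, so better estimates of those quantities cannot remove them.

Section 2 describes the method and Section 3 states the results. Section 4 gives some numerical values, and Section 5 discusses limitations. Proofs are in the appendix.

## 2 Proposed Method

Let $\boldsymbol y_{ij}\in R^q$ be the response of subject $i$ at time $t_{ij}\in[0,1]$, for $i=1,\dots,n$ and $j=1,\dots,J$. Throughout, $n\ge4$ and the following condition holds.

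**(A)** There are i.i.d. random probability measures $\mu_1,\dots,\mu_n$ on $[0,1]\times R^q$. Given these, the visits $(t_{ij},\boldsymbol y_{ij})$ are independent, and those of subject $i$ have law $\mu_i$.

We call the law of $\mu_1$ the *population*. Condition (A) covers the usual random-design model
$$\boldsymbol y_{ij}=\boldsymbol m(t_{ij})+\boldsymbol\varepsilon_i(t_{ij})+\boldsymbol e_{ij},$$
with i.i.d. visit times, i.i.d. measurement errors $\boldsymbol e_{ij}$, and a measurable process $\boldsymbol\varepsilon_i$ having any dependence across times and components. A new subject comes from the same population and has $N$ visits.

Define the score
$$S(t,\boldsymbol y)=\max_{1\le l\le q}|y_l-\widehat m_l(t)|/\widehat\sigma_l(t).$$
The functions $\widehat m_l$ and $\widehat\sigma_l>0$ are treated as fixed. They may be fitted on separate subjects, and need not be accurate. The band with limit $c$ is $\{S\le c\}$. If $p_i(c)=\mu_i\{S>c\}$, the false alarm probability over $N$ visits is
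$$F_N(c)=E\,\varphi_N\{p_1(c)\},\qquad \varphi_N(p)=1-(1-p)^N .$$

More generally, partition $[0,1]\times R^q$ into nonempty measurable categories $C_0,\dots,C_r$. Let $p_i=(\mu_i(C_0),\dots,\mu_i(C_r))$, a point of the simplex $\Delta_r$. Given $p_i=p$, the vector $x_i$ of category counts has the multinomial law $P_p$ with $J$ trials. For each polynomial $g$ of degree at most $J$, there is a unique function $b_g$ with $\sum_xb_g(x)P_p(x)=g(p)$ on $\Delta_r$. To estimate $E\varphi(p_1)$, we approximate $\varphi$ by such a $g$ and use
$$\widehat\theta=\frac1n\sum_{i=1}^nb_g(x_i).\tag{1}$$

To choose the degree of $g$, define for $a>0$ and $k\ge0$
$$\Lambda_a(k)=\sup_{s\ge0}\{2ks-2a\log\cosh s\}.$$
This function is convex in $k$ and infinite for $k>a$. For $k\le a$,
$$\Lambda_a(k)=(a+k)\log\Big(1+\frac ka\Big)+(a-k)\log\Big(1-\frac ka\Big)=\sum_{i\ge1}\frac{k^{2i}}{i(2i-1)a^{2i-1}}.\tag{2}$$
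The *effective degree* is the real number
$$K=K(n,J)=\max\{k\in[0,J]:\Lambda_J(k)\le\log n\}.\tag{3}$$
By (2), $k^2/J\le\Lambda_J(k)\le(\log4)k^2/J$ on $[0,J]$. Hence $K\ge1$ and
$$J\min(J,\log n/\log4)\le K^2\le J\min(J,\log n).\tag{4}$$
Moreover, $K=J$ exactly when $n\ge4^J$, and $K^2\sim J\log n$ when $J/\log n\to\infty$.

For a band, a good polynomial is explicit. Write $p=\sin^2(\theta/2)$ and let $W+N\sim\mathrm{Bin}(2N,1/2)$. Then $(1-p)^N=E\cos(W\theta)$, and $\cos(j\theta)$ is a polynomial of degree $|j|$ in $p$. Following Newman and Rivlin (1976), we truncate:
$$g_k(p)=1-\sum_{|j|\le k}P(W=j)\cos(j\theta).\tag{5}$$
For a subject with $x$ visits outside the band, the corresponding weight is
$$b_{g_k}(x)=1-\binom Jx^{-1}\sum_{|j|\le k}P(W=j)\sum_i(-1)^i\binom{2|j|}{2i}\binom{J-|j|}{x-i}.$$

Let $\widehat F_N(c)$ be the estimator (1) with $g=g_{K/2}$. For a false alarm level $\gamma\in(0,1)$ and a confidence level $1-\alpha$, the proposed limit is
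$$\widehat c=\inf\{c:\widehat F_N(c)\le\gamma-\epsilon\},\qquad \epsilon=2e^{-K^2/(4N)}+26\,n^{-1/4}\sqrt{\log(4nJ/\alpha)},\tag{6}$$
where $\inf\emptyset=\infty$.

## 3 Asymptotic Properties

For a continuous function $\varphi$ on $\Delta_r$, let $\|\varphi\|$ be its supremum norm. Let $\mathcal E_k(\varphi)$ be its distance in that norm from the polynomials of total degree at most $k$, where $k$ need not be an integer. The minimax risk is
$$R(\varphi)=\inf_{\widehat\theta}\ \sup\ E\,|\widehat\theta-E\varphi(p_1)|.$$
The infimum is over all estimators based on the full data, and the supremum is over all populations.

**Proposition 1** For $r\ge1$ and $0<\delta<1$ there is a constant $C=C(r,\delta)$ such that, for all $n\ge4$, all $J\ge1$ and all continuous $\varphi$ on $\Delta_r$,
$$(1-Cn^{-\delta/9})\,\mathcal E_{(1+\delta)K}(\varphi)\ \le\ R(\varphi)\ \le\ \mathcal E_{(1-\delta)K}(\varphi)+2\|\varphi\|(3/\delta)^{(r+1)/2}n^{-\delta/2}.$$

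Someone who is told the moments of $p_1$ up to degree $k$, and nothing else, has minimax error $\mathcal E_k(\varphi)$. In this sense the whole study is worth the moments up to degree $K$. The dimension $q$ plays no role.

We next fix a band with $c>0$, so that $R(\varphi_N)$ is the minimax error for its false alarm probability. Define
$$A(\tau)=\inf_G\ \sup_{x\in R}|e^{-x^2}-G(x)|,$$
where $G$ ranges over entire functions of exponential type at most $2\tau$ that are bounded on the real line. Set $A(\infty)=0$.

**Proposition 2** Let $n\to\infty$ and $N\to\infty$, with $J$ varying arbitrarily.

(i) If $K/\sqrt N\to\tau\in[0,\infty]$, then $R(\varphi_N)\to A(\tau)$. The function $A$ is continuous, $A(0)=1/2$, and $\operatorname{erfc}(\tau)/(4e)\le A(\tau)\le\operatorname{erfc}(\tau)$. In particular, $R(\varphi_N)\to0$ if and only if $N=o\{J\min(J,\log n)\}$.

(ii) If $K^2/N\to\infty$ and $N\ge2J$, then
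$$R(\varphi_N)=\exp\{-(1+o(1))\Lambda_N(K)\}.$$

When $J/\log n\to\infty$, part (ii) reads $R(\varphi_N)=n^{-(1+o(1))J/N}$, which is the exponent known in the species problem. When $n\ge4^J$, it gives the error that would remain with infinitely many subjects. Formula (3) describes the whole transition between these cases.

The same horizon governs the choice of the limit $c$.

**Proposition 3** (i) For all $n,J,N$ and every population, with probability at least $1-\alpha$,
$$F_N(\widehat c)\le\gamma\qquad\text{and}\qquad F_N(c)>\gamma-2\epsilon\ \text{ for all }c<\widehat c .$$
If the score has a continuous distribution, this gives $\gamma-2\epsilon\le F_N(\widehat c)\le\gamma$.

(ii) Fix $\gamma$, and let $n,N\to\infty$ with $\log J=o(\sqrt n)$. There is a data-based limit $\widetilde c$ with $F_N(\widetilde c)\to\gamma$ in probability, uniformly over populations with continuous score distributions, if and only if $N=o(K^2)$.

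A band can also be required to contain a whole trajectory. Suppose that $\boldsymbol y_{ij}=X_i(t_{ij})$ is observed without error, at i.i.d. uniform times independent of $X_i$. Suppose also that $t\mapsto S(t,X_i(t))$ is Hölder continuous with known exponent $\beta\in(0,1]$ and known constant $L$. Put
$$Q(\gamma)=\inf\Big\{c:P\Big(\sup_tS(t,X_1(t))>c\Big)\le\gamma\Big\}.$$

**Corollary 1** In this setting, fix $0<\epsilon_0<\gamma<1$, and let $n,J\to\infty$ with $\log J=o(\sqrt n)$. There are a constant $C$ and a data-based limit $\widetilde c$ such that
$$Q(\gamma)\le\widetilde c\le Q(\gamma-\epsilon_0)+CLK^{-2\beta}$$
with probability tending to one, uniformly over populations. If $C$ is replaced by a small enough positive constant, the worst-case probability of this event is at most $1/2+o(1)$ for every data-based limit.

The optimal excess width is therefore of order $\{J\min(J,\log n)\}^{-\beta}$. This is smaller than $J^{-\beta}$, the amount by which a trajectory can move between adjacent visits.

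Screening rules often use more than one band. They may record which components are out of range, by how much, and in which age group. Call $f$ an *$r$-rule* if it maps the counts of $N$ visits in $C_0,\dots,C_r$ to an alarm probability in $[0,1]$. Let $\varphi_f(p)$ be its expected value for a subject with category probabilities $p$.

**Proposition 4** There are absolute positive constants $c_1,c_2,n_0$ such that the following hold for all $n\ge n_0$, $J\ge1$ and $r\ge1$.

(i) If $N\le\max(J,c_1K^2/r)$, then $R(\varphi_f)\le1/10$ for every $r$-rule $f$.

(ii) If $N\ge c_2\max(J,K^2/r)$, then $R(\varphi_f)\ge1/3$ for some $r$-rule $f$.

Finally, consider the CUSUM chart, which Qiu and Xiang (2014) applied to standardized responses. Let $y_{(1)},\dots,y_{(N)}$ be the first response component of the new subject, in time order. For fixed $\kappa,h>0$, the chart sets $D_0=0$ and $D_j=\max(0,D_{j-1}+y_{(j)}-\kappa)$. It signals if some $D_j>h$. Let $R_{\rm CUSUM}$ be the minimax absolute error for its signal probability.

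**Proposition 5** If $N\le J$, then $R_{\rm CUSUM}\le1/(2\sqrt n)$. If $n\to\infty$, $\log J/(\log\log n)^2\to\infty$ and $N\ge200J$, then
$$R_{\rm CUSUM}\to1/2.$$
The second statement remains true when the visit times are known to be uniform and the response is known to have mean 0 and variance 1 at every time.

The constant estimator $1/2$ attains this limit. In the same regime, the false alarm probability of a band can be estimated consistently for every $N=o(J\log n)$.

## 4 Numerical Illustration

Table 1 evaluates (3). Its first entry uses the dimensions of the data analyzed by Xiang, Qiu and Pu (2013).

Table 1: The effective degree $K$, with $K^2$ in parentheses.

| | $J=7$ | $J=20$ | $J=100$ |
|---|---|---|---|
| $n=1028$ | 6.3 (40) | 11.4 (130) | 26.2 (685) |
| $n=10^6$ | 7 (49) | 15.6 (243) | 36.7 (1349) |
| $n=\infty$ | 7 (49) | 20 (400) | 100 (10000) |

With 7 visits, a thousand subjects already give nearly the largest possible degree. Raising the number of visits to 20 increases $K$ more than any increase in the number of subjects. The value $K^2$ is the scale of $N$ on which the error stops being small, so accurate calibration needs $N$ well below it. These are evaluations of a formula, not simulation results, and the constants in (6) are too conservative for samples of these sizes.

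## 5 Concluding Remarks

Under condition (A), a reference band can be calibrated for follow-up longer than the study's by any factor that is $o\{\min(J,\log n)\}$, and no further. For general $r$-rules, the factor is of order $1+\min(J,\log n)/r$. For the CUSUM chart it is bounded, in the range of Proposition 5. There, a CUSUM control limit for much longer follow-up must rest on assumptions beyond the mean and covariance.

Three questions remain open. First, (A) excludes fixed visit schedules. Second, Proposition 5 does not cover very small $J$, such as $J\asymp\log n$. Third, practical use would call for weights $b_g$ optimized for the given $n$, $J$ and $N$, with tighter finite-sample bounds than (6).

## Appendix

Several lower bounds use populations of the form $\mu=\sum_vp_v\nu_v$, where $\nu_v$ is a fixed law on $C_v$ and $p$ has a law $\pi$. The full data can then be generated from the counts without knowing $\pi$. We write $P_\pi=\int P_p\,d\pi(p)$.

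We also use Le Cam's two-point bound. If two populations have targets differing by $2d$, and data laws at total variation distance $\mathrm{TV}$, then the minimax absolute error is at least $d(1-\mathrm{TV})$.

For $J\ge2$ and large $n$, the two populations in each construction below give the same joint law to any two visits. They therefore have the same mean and covariance functions.

### Proof of Proposition 1

**Lemma 1** Let $0<\delta<1$ and $a=(1-\delta)J$. If $g$ has degree at most $k\le a$ on $\Delta_r$, then
$$\max_x|b_g(x)|\le(3/\delta)^{(r+1)/2}e^{\Lambda_a(k)/2}\|g\|.$$

For $r=1$, Vinayak et al. (2019) used a bound with exponent $k^2/J$ and a factor polynomial in $J$. We need the sharp exponent and no such factor.

*Proof.* Assume $\|g\|=1$. We first recall a growth bound for the simplex (cf. Baran, 1992): for complex $z$,
$$\sum_vz_v=1,\quad\sum_v|z_v|=\cosh s,\quad s\ge0\qquad\Longrightarrow\qquad|g(z)|\le e^{ks}.\tag{A.1}$$
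This is clear for $s=0$. For $s>0$, write $z_v=\{\xi_v\cosh(s/2)+i\zeta_v\sinh(s/2)\}^2$ with real vectors $\xi,\zeta$. The two constraints force $\xi$ and $\zeta$ to be orthonormal. Thus the point with coordinates $\{\xi_v\cos(\theta/2)+\zeta_v\sin(\theta/2)\}^2$ lies in $\Delta_r$ for real $\theta$. The value of $g$ there is a trigonometric polynomial of degree at most $k$, bounded by 1. At $\theta=is$ it equals $g(z)$, and the maximum principle gives (A.1).

The polynomial $B(u)=\sum_xb_g(x)\binom Jxu^x$ is homogeneous of degree $J$ and equals $g$ on $\Delta_r$. Hence $B(u)=(\sum u_v)^Jg(u/\sum u_v)$. Fix $x$, put $p=x/J$, and take $u_v=p_ve^{i\psi_v}$ with independent uniform angles $\psi_v$. Then
$$b_g(x)P_p(x)=E\{B(u)e^{-ix\cdot\psi}\}.$$
Let $\rho=|\sum u_v|$. Applying (A.1) with $\cosh s=1/\rho$ gives $|B(u)|\le\rho^Je^{ks}\le\rho^{\delta J}e^{\Lambda_a(k)/2}$. Therefore
$$|b_g(x)|P_p(x)\le e^{\Lambda_a(k)/2}E\rho^{\delta J}.\tag{A.2}$$

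Adding a common uniform angle $\omega$ to all the $\psi_v$ changes neither their law nor $\rho$. Since $1-\cos\omega\le\omega^2/2$ and $\delta\rho\le1$,
$$E_\omega e^{\delta J(\rho\cos\omega-1)}\ge\frac{e^{\delta J(\rho-1)}}{2\pi}\int_{-\pi}^\pi e^{-J\omega^2/2}d\omega\ge\frac{0.99\,\rho^{\delta J}}{\sqrt{2\pi J}}.$$
Take expectations and use $1-\cos\psi\ge2\psi^2/\pi^2$ on $[-\pi,\pi]$. This gives
$$\frac{0.99\,E\rho^{\delta J}}{\sqrt{2\pi J}}\le\prod_vEe^{\delta x_v(\cos\psi_v-1)}\le\prod_{v:x_v>0}\Big(\frac{\pi}{8\delta x_v}\Big)^{1/2}.$$
Stirling's inequalities give $P_p(x)\ge\sqrt{2\pi J}\prod_{v:x_v>0}(e\sqrt{x_v})^{-1}$. Substitute both bounds in (A.2), and note that $\pi e^2/8<3(0.99)^2$. ∎

For the upper bound, use (1) with a best approximation $g$ of degree at most $k=(1-\delta)K$. Then $\|g\|\le2\|\varphi\|$, and the bias is at most $\mathcal E_k(\varphi)$. Also
$$\Lambda_a(k)=(1-\delta)\Lambda_J(K)\le(1-\delta)\log n.\tag{A.3}$$
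Lemma 1 now bounds the standard deviation by the second term in the proposition.

The lower bound needs a converse to Lemma 1.

**Lemma 2** For a real function $b$ of the counts, let $H(p)=\sum_xb(x)P_p(x)$ and $\sigma=\max_p\sum_x|b(x)|P_p(x)$. Then
$$\mathcal E_{(1+\delta)K}(H)\le C(r,\delta)\,\sigma\,n^{-1/2-\delta/6}.$$

*Proof.* If $K=J$, the left side is zero. Otherwise $\Lambda_J(K)=\log n$. Put $k=\lfloor(1+\delta/3)K\rfloor\ge1$. By convexity, $\Lambda_J(k+1)\ge(1+\delta/3)\log n$.

Define $\Phi(\xi)=H(\xi_0^2,\dots,\xi_r^2)$ on the unit sphere of $R^{r+1}$. For fixed $\xi$, let $T(\theta)$ be the average of $\Phi\{\xi\cos(\theta/2)+\zeta\sin(\theta/2)\}$ over unit vectors $\zeta\perp\xi$. It is an even trigonometric polynomial.

For complex $z$, comparison with $p_v=|z_v|/\sum|z_v|$ gives $|H(z)|\le\sigma(\sum|z_v|)^J$. Since $|\cos(\theta/2)|^2+|\sin(\theta/2)|^2=\cosh(\operatorname{Im}\theta)$, it follows that $|T|\le\sigma\cosh^Js$ on the strip $|\operatorname{Im}\theta|\le s$.

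Akhiezer's theorem (Achieser, 1956) states that a real $2\pi$-periodic function, analytic and bounded by $B$ on this strip, is within $(8/\pi)Be^{-(k+1)s}$ of a trigonometric polynomial of degree $k$. Optimizing over $s$, we find an even trigonometric polynomial $T_k$ of degree at most $k$ with
$$\|T-T_k\|\le3\sigma e^{-\Lambda_J(k+1)/2}\le3\sigma n^{-1/2-\delta/6}.$$

Choose a smooth function $\eta$ equal to 1 on $[0,1]$ and to 0 on $[1+\delta/3,\infty)$. Let $\mathcal L$ multiply spherical harmonics of degree $j$ by $\eta\{j/(2k)\}$. This operator commutes with orthogonal maps and reproduces polynomials of degree $2k$. Its norm on continuous functions is at most a constant $C_\eta$ that depends on $\eta$ and $r$ but not on $k$ (Dai and Xu, 2013, Section 2.6).

Averaging $\Phi$ over the orthogonal maps that fix $\xi$ changes neither $\Phi(\xi)$ nor $\mathcal L\Phi(\xi)$. The averaged function is $y\mapsto T(2\arccos\xi\cdot y)$. The function $y\mapsto T_k(2\arccos\xi\cdot y)$ is a polynomial of degree at most $2k$, so $\mathcal L$ reproduces it. Hence
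$$|\mathcal L\Phi(\xi)-\Phi(\xi)|\le(1+C_\eta)\|T-T_k\|.$$
Finally, $\mathcal L\Phi$ is even in every coordinate. It is therefore a polynomial in $p=(\xi_v^2)$ of degree at most $(1+\delta/3)k\le(1+\delta)K$. ∎

**Lemma 3** For every continuous $\varphi$ there are laws $\pi_0,\pi_1$ on $\Delta_r$ with the same moments up to degree $(1+\delta)K$ such that
$$\int\varphi\,d(\pi_1-\pi_0)=2(1-n^{-\delta/9})\,\mathcal E_{(1+\delta)K}(\varphi),\qquad \mathrm{TV}(P_{\pi_0}^{\otimes n},P_{\pi_1}^{\otimes n})\le C(r,\delta)\,n^{-\delta/9}.$$

*Proof.* By Hahn–Banach duality, there are laws $\pi_0',\pi_1'$ with these moments equal and $\int\varphi\,d(\pi_1'-\pi_0')=2\mathcal E_{(1+\delta)K}(\varphi)$. Let $D=P_{\pi_1'}-P_{\pi_0'}$. For a function $u\ge0$, apply Lemma 2 to $b=u\operatorname{sign}D$. With $B=2Cn^{-1/2-\delta/6}$, we obtain
$$\sum_xu(x)|D(x)|=\int H\,d(\pi_1'-\pi_0')\le B\max_\pi\sum_xu(x)P_\pi(x).$$
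The set of all $P_\pi$ is compact and convex. By the minimax theorem, a single law $\pi_*$ satisfies $|D(x)|\le BP_{\pi_*}(x)$ for every $x$.

Set $\pi_i=(1-w)\pi_i'+w\pi_*$ with $w=n^{-\delta/9}$. Then $\chi^2(P_{\pi_1},P_{\pi_0})\le B^2/w$. Pinsker's inequality bounds the total variation distance for $n$ subjects by $(nB^2/w)^{1/2}=2Cn^{-\delta/9}$. ∎

The lower bound in Proposition 1 follows from Lemma 3 and the two-point bound.

### Proof of Proposition 2

Newman and Rivlin (1976) bounded the error of best approximation to a monomial on $[-1,1]$. Applied to $x^{2N}$ with $x^2=1-p$, their theorem gives the first two inequalities in
$$\frac{P(|W|>k)}{4e}\le\mathcal E_k(\varphi_N)\le P(|W|>k)\le P(|W|\ge k)\le2e^{-\Lambda_N(k)}\le2e^{-k^2/N}.\tag{A.4}$$
The last two are Chernoff's bound and (2).

(i) Dilating $G$ shows that $A$ is continuous on $(0,\infty)$. Bernstein's inequality $\|G'\|\le2\tau\|G\|$ shows that $A(\tau)\to A(0)=1/2$ as $\tau\to0$. We claim that
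$$k/\sqrt N\to\tau\quad\Longrightarrow\quad\mathcal E_k(\varphi_N)\to A(\tau).\tag{A.5}$$
For $\tau=\infty$ this follows from (A.4). Let $\tau<\infty$ and substitute $\theta=2x/\sqrt N$. Then $\mathcal E_k(\varphi_N)$ is the distance from $\cos^{2N}(x/\sqrt N)$ to the trigonometric polynomials of degree at most $k$ in $\theta$.

The best approximants are bounded by $2\exp(2k|\operatorname{Im}x|/\sqrt N)$ in the complex plane. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an admissible $G$. Since $\cos^{2N}(x/\sqrt N)\to e^{-x^2}$, we get $\liminf\mathcal E_k(\varphi_N)\ge A(\tau)$. This settles $\tau=0$, because $\mathcal E_k(\varphi_N)\le1/2$.

For $\tau>0$ we use Lewitan's periodization. Take $0<\tau'<\tau$ and a bounded $G$ of type at most $2\tau'$. Put $\omega(x)=N\sin^2(x/\sqrt N)/x^2$ and
$$\Pi G(x)=\sum_{j\in Z}(G\omega)(x+j\pi\sqrt N).$$
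The operator $\Pi$ is positive and $\Pi1=1$. By Poisson summation, $\Pi G$ is a trigonometric polynomial in $\theta$ of degree at most $\tau'\sqrt N+1$, which is eventually below $k$. Also $\Pi(e^{-x^2})-\cos^{2N}(x/\sqrt N)\to0$ uniformly. Thus $\limsup\mathcal E_k(\varphi_N)\le A(\tau')$. Letting $\tau'\uparrow\tau$ proves (A.5).

By Proposition 1, all limit points of $R(\varphi_N)$ lie between $A\{(1+\delta)\tau\}$ and $A\{(1-\delta)\tau\}$. Now let $\delta\to0$. The bounds on $A$ follow from (A.4), (A.5) and the central limit theorem. The last assertion follows from (4) by passing to subsequences.

(ii) Fix $\delta<1/4$. Put $a=(1-\delta)J$ and $k=(1-\delta)K$, and use (1) with the polynomial (5). Applying Lemma 1 to each term gives
$$\max_x|b_{g_k}(x)-1|\le\frac3\delta\sum_{|j|\le k}P(W=j)e^{\Lambda_a(|j|)/2}.$$
Since $N\ge2a$, the series (2) shows that $\Lambda_a/2-(1-\delta)\Lambda_N$ is increasing on $[0,a]$. By (A.4), $P\{\Lambda_N(|W|)\ge u\}\le2e^{-u}$, so $Ee^{(1-\delta)\Lambda_N(|W|)}\le2/\delta$. Combining these facts with (A.3), we get
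$$R(\varphi_N)\le2e^{-\Lambda_N(k)}+6\delta^{-2}e^{-(1-\delta)\Lambda_N(k)}.$$

Conversely, Stirling's inequalities give $P(W=j)\ge e^{-\Lambda_N(j)}/(2\sqrt N)$ for $0\le j<N$. The interval $((1+\delta)K,(1+2\delta)K]$ eventually contains more than $2\sqrt N$ integers. Proposition 1 and (A.4) therefore yield
$$R(\varphi_N)\ge\frac{1-o(1)}{4e}\,e^{-\Lambda_N\{(1+2\delta)K\}}.$$
Finally, $\Lambda_N(K)\to\infty$. Since $K/N\le1/2$, the ratio $\Lambda_N(uK)/\Lambda_N(K)$ tends to 1 uniformly as $u\to1$. Let $\delta\to0$.

### Proof of Proposition 3

(i) Since $\|1-g_{K/2}\|\le1$, Lemma 1 with $\delta=1/2$ bounds $|b_{g_{K/2}}-1|$ by $B=6n^{1/4}$. As $c$ varies, the vector of the $n$ exceedance counts takes at most $nJ+1$ values. Symmetrization, the maximal inequality for finitely many Rademacher sums, and the bounded differences inequality give
$$\sup_c|\widehat F_N(c)-E\widehat F_N(c)|\le2B\sqrt{\frac{2\log(2nJ+2)}n}+B\sqrt{\frac{2\log(1/\alpha)}n}$$
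with probability at least $1-\alpha$. The bias is at most $P(|W|>K/2)\le2e^{-K^2/(4N)}$. Hence $\sup_c|\widehat F_N-F_N|\le\epsilon$ on this event. Both conclusions follow from (6) and the right continuity of $F_N$.

(ii) Sufficiency follows from (i) with $\alpha=1/n$.

For necessity, pass to a subsequence on which $K/\sqrt N\to\tau<\infty$. Use the categories $\{S\le1\}$ and $\{S>1\}$, with laws $\nu_0,\nu_1$ under which the score is continuous. Lemma 3 and (A.5) give two populations with $\mathrm{TV}\to0$. Their values $\theta_0<\theta_1$ of $F_N(1)$ differ by an amount bounded away from zero.

Let $w=\min(\gamma,1-\gamma)$ and $u=\gamma-w(\theta_0+\theta_1)/2\in[0,1-w]$. Replace $\pi_i$ by the law with weight $w$ on $\pi_i$, weight $u$ on exceedance probability 1, and the remaining weight on exceedance probability 0. This is a common randomization of the data, so TV does not increase. The two values of $F_N(1)$ become $\gamma\pm w(\theta_1-\theta_0)/2$.

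By monotonicity, a limit $\widetilde c\le1$ misses the level $\gamma$ by a fixed amount in one population, and a limit $\widetilde c>1$ does so in the other. One of these errors has probability at least $1/2-o(1)$.

### Proof of Corollary 1

Let $S^*=\sup_tS(t,X_1(t))$, and note that $K\to\infty$. Take $\alpha=1/n$ and $N=\lfloor c_0K^2\rfloor$, with $c_0$ so small that eventually $\epsilon\le\epsilon_0/4$. Put $w=\log(2/\epsilon_0)/N$. If $S^*>c+Lw^\beta$, the score exceeds $c$ on an interval of length $w$. Therefore
$$P(S^*>c+Lw^\beta)-\epsilon_0/2\le F_N(c)\le P(S^*>c).$$
Compute $\widehat c$ at level $\gamma-\epsilon_0/2$. By Proposition 3(i), with probability at least $1-1/n$ we have $\widehat c+Lw^\beta\ge Q(\gamma)$ and $\widehat c\le Q(\gamma-\epsilon_0)$. So $\widetilde c=\widehat c+Lw^\beta$ has the stated property.

For the converse, let $\eta>0$ be small and take $N=\lceil C_0K^2\rceil$. If $C_0$ is large, Lemma 3 and (A.5) give laws with $\mathrm{TV}\to0$, $\int\varphi_N\,d\pi_0\le\eta$ and $\int\varphi_N\,d\pi_1\ge1-\eta$.

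Divide $[0,1]$ into $N$ equal cells. Given $p\sim\pi_i$, make each cell active independently with probability $p$. Let $Z$ be the union of the inactive cells and all cell endpoints. Let $X$ equal $\widehat{\boldsymbol m}$, except that its first component is increased by $\widehat\sigma_1(t)L\operatorname{dist}(t,Z)^\beta$. Its score has the required Hölder property.

A subject's data involve at most $J$ cells. They can be generated from $J$ Bernoulli$(p)$ variables, so the data laws still have $\mathrm{TV}\to0$. Moreover, $S^*=L(2N)^{-\beta}$ if some cell is active, and $S^*=0$ otherwise. If $\eta<\min(\gamma-\epsilon_0,1-\gamma)$, then $Q(\gamma-\epsilon_0)=0$ in the first population and $Q(\gamma)=L(2N)^{-\beta}$ in the second. For a small enough constant $C$, the two required intervals for $\widetilde c$ are disjoint, which proves the claim.

### Proof of Proposition 4

(i) If $N\le J$, apply $f$ to $N$ randomly chosen visits of each subject and average. The risk is at most $1/(2\sqrt n)$.

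For larger $N$, we show that for every integer $k\ge0$,
$$\mathcal E_k(\varphi_f)\le2\sqrt{rN}/(k+1).\tag{A.6}$$
We work with square roots of probabilities, an idea familiar from the polynomial method for quantum algorithms (Beals et al., 2001). On the unit sphere of $R^{r+1}$ let $\Psi(\xi)=\xi^{\otimes N}$. Its coordinates $\Psi_\omega$ are indexed by sequences $\omega$ of $N$ category labels. With $p_v=\xi_v^2$,
$$\varphi_f(p)=\sum_\omega f(\omega)\Psi_\omega(\xi)^2.$$

Let $\Psi^k$ be the coordinatewise projection of $\Psi$ on spherical harmonics of degree at most $k$. For orthogonal $O$ we have $\Psi^k(O\xi)=O^{\otimes N}\Psi^k(\xi)$. Hence the Euclidean norms $|\Psi^k|$ and $|\Psi-\Psi^k|$ are constant on the sphere, and $|\Psi^k|\le1$.

The derivative of $\Psi$ along any unit tangent vector has squared norm $N$, so $|\nabla\Psi|^2=rN$. Harmonics of degree $j$ have Laplace eigenvalue $j(j+r-1)\ge j^2$. Parseval's identity gives $|\Psi-\Psi^k|^2\le rN/(k+1)^2$.

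It follows that $\sum_\omega f(\omega)\Psi^k_\omega(\xi)^2$ is within $2\sqrt{rN}/(k+1)$ of $\varphi_f$. Averaging over sign changes of $\xi$ makes it a polynomial of degree at most $k$ in $p$. This proves (A.6).

Proposition 1 with $\delta=1/2$ now gives
$$R(\varphi_f)\le4\sqrt{rN}/K+2\cdot6^rn^{-1/4}.$$
If $J<N\le c_1K^2/r$, then $r\le c_1\log n$ by (4). The bound is below $1/10$ for $c_1=10^{-4}$ and large $n$.

(ii) Put $\ell=\lceil\min(J,\log n)\rceil$, $d=\min\{\lfloor(r+1)/2\rfloor,\ell\}$ and $\rho=\sqrt{\ell/J}\le1$. Use $d$ pairs of categories, with probabilities $(1\pm u_v)/(2d)$ for $u\in[-\rho,\rho]^d$.

Let $U$ be a maximal subset of this cube with Euclidean separation $s=\rho d^{3/2}/(60\ell)$. A ball of radius $s$ has volume at most $(s\sqrt{2\pi e/d})^d$. Therefore
$$|U|\ge(29\ell/d)^d>(9e\ell/d)^d\ge\binom{8\ell+d}{d}.$$
Some nonzero signed measure on $U$ thus annihilates all polynomials of degree at most $8\ell$. Its normalized positive and negative parts $\pi_0,\pi_1$ have disjoint supports and equal moments up to that degree.

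Relative to $u=0$, the likelihood ratios of $u$ and $u'$ for one subject have inner product $(1+u\cdot u'/d)^J$. Expanding this and using the equal moments gives
$$4\,\mathrm{TV}(P_{\pi_0},P_{\pi_1})^2\le4\sum_{j>8\ell}\binom Jj\rho^{2j}.$$
The sum is zero if $\ell=J$. Otherwise $\ell\ge\log n$, and the sum is at most $\sum_{j>8\ell}(e\ell/j)^j\le e^{-8\ell}\le n^{-8}$. For $n$ subjects, therefore, $\mathrm{TV}\le n^{-3}$.

From $N$ visits, estimate $u_v$ by $d/N$ times the difference of the two counts in pair $v$. This estimate satisfies $E|\widehat u-u|^2\le d^2/N$. For $u\in U$, the point of $U$ nearest to $\widehat u$ differs from $u$ with probability at most
$$\frac{4d^2}{Ns^2}=\frac{14400\,J\ell}{Nd}.$$
Since $J\ell/d\le\max(J,2J\ell/r)$, (4) makes this at most $1/10$ when $c_2$ is large. Let $f$ signal when the nearest point is in the support of $\pi_1$. Its alarm probabilities in the two populations differ by at least $0.8$. Hence $R(\varphi_f)\ge0.4(1-n^{-3})\ge1/3$.

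### Proof of Proposition 5

The case $N\le J$ is handled as in Proposition 4. For the second statement, we hide the cause of an alarm in short time cells. The new subject visits each cell many times, while study subjects rarely do. Put
$$\ell=\lceil\log\log n\rceil,\quad M=\Big\lfloor\frac N{2\ell}\Big\rfloor,\quad a=\frac{(\ell N)^{-1/\ell}}4,\quad\eta=\Big(\frac a{2e}\Big)^{\ell-1},\quad N'=M\eta.$$
Since $\log N/\ell^2\to\infty$, we have $a\to0$ and, eventually, $a^\ell\le\eta$. Also $\log N'=(\log N)/\ell-O(\ell)$, so $N'/\log^2n\to\infty$.

*Step 1: two laws for a cell.* Let $u_j=aj/\ell$ for $j=0,\dots,\ell-1$. Let $w_j$ be the Lagrange weights for which $g(1)=\sum w_jg(u_j)$ whenever $g$ has degree below $\ell$. Then
$$\sum_j|w_j|\le\frac{(2\ell/a)^{\ell-1}}{(\ell-1)!}\le\frac1\eta.$$
Let $G_0$ be the law with mass proportional to $|w_j|$ at $u_j$. Obtain $G_1$ from $G_0$ by subtracting $\eta w_j$ at each $u_j$ and adding mass $\eta$ at 1. Then $G_1$ is a probability law. The two laws have equal moments of orders below $\ell$, and their higher moments differ by at most $\eta+a^\ell\le2\eta$.

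*Step 2: the populations.* Each subject has a parameter $\lambda\in[0,1]$. Divide $[0,1]$ into $M$ equal cells, and give them independent values $U$ drawn from $(1-\lambda)G_0+\lambda G_1$. Visit times are uniform. A visit is *high* with probability equal to the value of its cell, and *low* otherwise.

A high visit has response $\kappa+h/(\ell-1/2)$. A low visit has a response drawn from a fixed law on $(-\infty,\kappa/2]$. The marginal probability of a high visit is at most $a$ and does not depend on $\lambda$ or on time. We can therefore choose a two-point low law that makes the response mean 0 and its variance 1. Any other components are independent noise.

*Step 3: the signal probability.* A signal requires a stretch of consecutive visits with $\sum(y_{(j)}-\kappa)>h$. Once $h/(\ell-1/2)\le\kappa/2$, such a stretch has $i\ge\ell$ high visits and fewer than $i$ low ones. For each $i$ there are at most $4^i$ such patterns. If no cell has $U=1$, the signal probability is thus at most $N\sum_{i\ge\ell}(4a)^i\le2/\ell$.

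Conversely, a cell with $U=1$ and at least $\ell$ visits forces a signal. By Chebyshev's inequality, a given cell has fewer than $\ell$ visits with probability at most $2/\ell$. By Markov's inequality, at least half the cells have $\ell$ or more visits, with probability at least $1-4/\ell$. Consequently,
$$1-e^{-\lambda N'/2}-4/\ell\le P(\text{signal}\mid\lambda)\le\lambda N'+2/\ell.\tag{A.7}$$

*Step 4: the study data.* For a cell with $v$ visits, let $\tau_v$ be the total variation distance between the laws of its high–low pattern under $G_0$ and $G_1$. Then $\tau_v=0$ for $v<\ell$. Expanding the pattern probabilities $U^i(1-U)^{v-i}$ in powers of $U$ gives $\tau_v\le3^v\eta$ for all $v$.

Given $\lambda$, the law of the pattern can be written as
$$(1-\tau_v)R_v+\tau_v\{(1-\lambda)R_{v0}+\lambda R_{v1}\},$$
where the laws $R_v,R_{v0},R_{v1}$ do not depend on $\lambda$. So the cell can be simulated using one Bernoulli$(\lambda)$ variable with probability $\tau_v$, and none otherwise.

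Let $T$ be the number of such variables used for one study subject. The number $V$ of that subject's visits in a cell is binomial, with mean $J/M\le3\ell/200$. Hence
$$E\{3^V1(V\ge\ell)\}\le e^{-3\ell}E(3e^3)^V\le e^{-2\ell}\le1/\log^2n.$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Thus the mean of a product of nonnegative increasing functions of the separate counts is at most the product of the means. It follows that
$$Ee^T\le\big[1+2\eta E\{3^V1(V\ge\ell)\}\big]^M\le\exp(2N'/\log^2n).$$
Put $J'=\lceil2N'/\log^2n+2\log n\rceil$. With probability at least $1-1/n$, no subject has $T>J'$. Up to total variation error $1/n$, the study can therefore be simulated from $J'$ Bernoulli$(\lambda)$ variables per subject.

*Step 5: the laws of $\lambda$.* By (4), $K(n,J')^2\le J'\log n=o(N')$. Apply Lemma 3 with $J'$ trials, $r=1$, $\delta=1/2$ and $\varphi=\varphi_{\lceil N'\rceil}$. By (A.5), the means of $\varphi$ under $\pi_0$ and $\pi_1$ tend to 0 and 1. Hence $\lambda N'\to0$ in probability under $\pi_0$, and $\lambda N'\to\infty$ in probability under $\pi_1$.

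By (A.7), the two signal probabilities tend to 0 and 1. By Lemma 3 and Step 4, the total variation distance between the two laws of the study data tends to zero. The two-point bound gives $R_{\rm CUSUM}\to1/2$.
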